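# Stable Failure of Line Search Filter Methods with Inertia Control, and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory for the line search filter method of Wächter and Biegler assumes uniformly positive definite reduced Hessians. Implementations enforce only positive definiteness, by controlling the inertia of the Newton matrix. It is shown that the method then has the defect that it was designed to exclude. With exact Hessians, and for every admissible choice of its constants, there is a strictly convex, quadratically constrained quadratic program on which it converges, from an open set of starting points, to an infeasible point that is not stationary for the constraint violation. The Jacobian has full rank, the inertia is always correct, the restoration phase is never called, and the failure persists under all sufficiently small $C^3$ perturbations of the problem.

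The cause is the switching exponent $s_\varphi>2$, which was introduced to obtain fast local convergence. Infeasible limits of the nondegenerate type described here are possible exactly when $s_\varphi\ge2$, and degenerate ones are possible for every $s_\varphi>1$. Two modifications are proposed, both inactive near a regular solution. They restore global convergence if the primal-dual iterates are bounded, the restoration phase succeeds, and the active constraint gradients are linearly independent at feasible points.

**Keywords:** nonlinear programming – filter method – line search – barrier method – inertia correction – switching condition – global convergence

## 1 Introduction

A Newton method with a line search may approach an infeasible point at which the constraint violation could still be reduced. Powell [10] found such an example for nonlinear equations, and Wächter and Biegler [12] found one for interior point methods. To rule out this behavior, Wächter and Biegler [13] combined a line search with the filter of Fletcher and Leyffer [5] and a feasibility restoration phase, which takes over when the step size becomes too small. They proved that all limit points are feasible and that at least one is stationary. Their method is the basis of IPOPT [14] and is used in more recent algorithms [11, 15].

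One hypothesis of this theorem, Assumption (G6) in [13], is a uniform positive lower bound on the eigenvalues of the reduced Hessians. For large problems, [13] suggests a heuristic substitute: modify the Hessian only if the Newton matrix has the wrong inertia. This is what is done in [14], and it remains the practical recommendation in [15]. One might hope that a nearly singular Hessian is harmless, because the short steps that it causes will trigger the restoration phase.

We show that this is false. The threshold below which a step size counts as too small depends on the search direction. Near a singular reduced Hessian, the step sizes allowed by the filter are of order $D^2$, where $D$ is the absolute value of the determinant of the Newton matrix. The threshold is of order $D^{s_\varphi}$, where $s_\varphi$ is an exponent in the *switching condition*. The local convergence analysis in [13] requires $s_\varphi>2$, so the threshold need never be reached. We prove that the iterates can indeed stay forever on the side of the singularity where the inertia is correct. The theorem of [13] is not contradicted, but it does not extend to inertia control, even on convex problems.

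The closest earlier work is by Byrd, Marazzi, and Nocedal [2], who study false convergence to singular points for line searches based on merit functions; see also Kratzer [8]. Mascarenhas [9] and Jarre and Toint [7] construct unconstrained problems on which Newton's method converges to a non-stationary point. None of these methods has a filter or a restoration phase. The failure described here is produced by the filter, escapes the restoration test, and occurs on an open set of problems. On the positive side, Chiang and Zavala [3] obtain global convergence by replacing inertia control with curvature tests along the step.

Section 2 states the algorithm. In Section 3 we prove a general trapping theorem and apply it to a convex example. We also show that a bounded number of filter resets does not prevent failure. Section 4 examines other values of $s_\varphi$. In Section 5 we give a switching condition that forces feasibility for arbitrary search directions, provided the objective values are bounded below and the restoration phase succeeds. We then prove a convergence theorem without uniform positive definiteness. All results assume exact arithmetic.

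*Notation.* The symbol $\|\cdot\|$ stands for a fixed one of the norms $\ell_1,\ell_2,\ell_\infty$, and $x^{(i)}$ is the $i$-th component of $x$. The inertia of a symmetric matrix lists its numbers of positive, negative, and zero eigenvalues. An *$\varepsilon$-perturbation* of a problem changes its functions, and their derivatives up to order three, by at most $\varepsilon$ uniformly on $\mathbb R^n$.

## 2 A Line Search Filter Method with Inertia Control

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\qquad x^{(i)}\ge0\ \ (i\in\mathcal B),$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^3$, $m<n$, and $\mathcal B$ may be empty. As in [13], we fix $\mu>0$ and solve the barrier problem

$$\min\ \varphi(x):=f(x)-\mu\sum_{i\in\mathcal B}\ln x^{(i)}\quad\text{s.t.}\quad c(x)=0.\tag{1}$$

We put $\varphi=\infty$ outside its domain, $\theta(x):=\|c(x)\|$, and $A(x):=\nabla c(x)$. For $z=(x,\lambda)$, let $H(z)$ be the Hessian of $\varphi+\lambda^Tc$ with respect to $x$, and let

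$$K(z):=\begin{bmatrix}H&A\\A^T&0\end{bmatrix},\qquad F(z):=\begin{pmatrix}\nabla\varphi+A\lambda\\c\end{pmatrix}.$$

The search direction $\Delta_k=(d_k,d_k^\lambda)$ solves

$$\big(K(z_k)+\operatorname{diag}(\beta_kI,0)\big)\Delta_k=-F(z_k)\tag{2}$$

for a shift $\beta_k\ge0$. If $A$ has full rank, the inertia of $K$ is $(m,m,0)$ plus the inertia of the *reduced Hessian*, the restriction of $H$ to $\ker A^T$ [6]. The inertia $(n,m,0)$, called *correct*, thus means that the reduced Hessian is positive definite.

Write $\theta_k=\theta(x_k)$, $\varphi_k=\varphi(x_k)$, and $p_k:=-\nabla\varphi(x_k)^Td_k$. A step size $\alpha$ is judged by the switching condition

$$\theta_k\le\theta_{\rm sml},\qquad p_k>0,\qquad \alpha\,p_k^{s_\varphi}>\delta\,\theta_k^{s_\theta},\tag{3}$$

the Armijo condition

$$\varphi(x_k+\alpha d_k)\le\varphi_k-\eta\alpha p_k,\tag{4}$$

and the sufficient reduction condition

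$$\theta(x_k+\alpha d_k)<(1-\gamma_\theta)\theta_k\quad\text{or}\quad\varphi(x_k+\alpha d_k)<\varphi_k-\gamma_\varphi\theta_k.\tag{5}$$

The filter $\mathcal F_k$ is a set of forbidden pairs $(\theta,\varphi)$. A point is *acceptable* if its pair is not in $\mathcal F_k$. To *augment* the filter is to set

$$\mathcal F_{k+1}:=\mathcal F_k\cup\big([(1-\gamma_\theta)\theta_k,\infty)\times[\varphi_k-\gamma_\varphi\theta_k,\infty)\big).\tag{6}$$

The first trial step size $\alpha_k^{\max}$ is the largest $\alpha\le1$ with $\alpha d_k^{(i)}\ge-\tau x_k^{(i)}$ for all $i\in\mathcal B$. The minimal step size $\alpha_k^{\min}\in[0,1)$ is positive if $\theta_k>0$, and is chosen so that no $\alpha<\alpha_k^{\min}$ satisfies (3). Formula (21) of [13] is one such choice.

**Algorithm I**

*Given:* $z_0$ with $\varphi_0<\infty$; $\theta_{\max}\in(\theta_0,\infty]$; $\theta_{\rm sml}\in(0,\infty]$; $\gamma_\theta,\gamma_\varphi,\tau\in(0,1)$; $\eta\in(0,\frac12)$; $\delta,\beta_{\min}>0$; $s_\theta>1$; $s_\varphi\ge1$; $0<\tau_1\le\tau_2<1$.

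1. *Initialize.* Set $\mathcal F_0:=[\theta_{\max},\infty)\times\mathbb R$ and $k:=0$.
2. *Test for optimality.* Stop if $x_k$ is a Karush-Kuhn-Tucker (KKT) point of (1).
3. *Compute the direction.* Go to Step 6 if $A(x_k)$ is rank deficient, and optionally if $\theta_k>\theta_{\rm sml}$. If $K(z_k)$ has correct inertia, set $\beta_k:=0$. Otherwise choose $\beta_k\ge\beta_{\min}$ so that the matrix in (2) has correct inertia. Solve (2).
4. *Backtrack.* Starting with $\alpha=\alpha_k^{\max}$, repeat the following.
   - If $\alpha<\alpha_k^{\min}$, go to Step 6.
   - If $x_k+\alpha d_k$ is acceptable, and either (3) and (4) hold, or (3) fails and (5) holds, go to Step 5.
   - Replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$.
5. *Accept.* Set $\alpha_k:=\alpha$ and $z_{k+1}:=z_k+\alpha_k\Delta_k$. Augment the filter if (3) fails, and keep it otherwise. Increase $k$ and go to Step 2.
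6. *Restore feasibility.* Augment the filter, and reduce $\theta$ to find a new iterate that is acceptable to $\mathcal F_{k+1}$. Increase $k$ and go to Step 2.

We denote by $\mathcal A$ the set of iterations that augment the filter. A run is *infinite* if it never stops and the restoration phase always succeeds.

**Remark 1.** The constants are *admissible* in the sense of [13] if $s_\varphi>2s_\theta$, which implies $s_\varphi>2$. The values in [14] are $s_\theta=1.1$ and $s_\varphi=2.3$. A finite $\theta_{\rm sml}$ gives the variant in [13, Remark 3]. The multiplier update is that of [14]. We take (5) with strict inequalities so that every iterate is acceptable to the current filter.

**Remark 2.** In [13] the restoration phase may also be called when the linear system is nearly singular. Assumption (G4) there forbids such a call at nearly feasible points, and the practical test proposed there monitors only the Jacobian. Step 3 reflects this: the call is discretionary above the level $\theta_{\rm sml}$, which may be arbitrarily small.

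## 3 Convergence to Infeasible Points

### 3.1 Assumptions and Preliminary Results

Following Branin [1], we remove the singularity from the Newton direction by means of the adjugate matrix. Define the $C^1$ functions

$$D(z):=(-1)^m\det K(z),\qquad N(z):=-(-1)^m\operatorname{adj}(K(z))F(z),$$

and let $v(z)$ be the $x$-part of $N(z)$. Then $KN=-DF$, and in particular $A^Tv=-Dc$. Where $D\ne0$, the unshifted direction is $N/D$.

**Assumptions T.** *The point $\bar z=(\bar x,\bar\lambda)$, with $\varphi(\bar x)<\infty$ and $\bar v:=v(\bar z)$, has the following properties.*

**(T1)** *$A(\bar x)$ has full rank, and the reduced Hessian at $\bar z$ is positive semidefinite with a one-dimensional kernel.*

**(T2)** *The numbers $\kappa:=-\nabla D(\bar z)^TN(\bar z)$ and $g:=-\nabla\varphi(\bar x)^T\bar v$ are positive.*

**(T3)** *The vector $q:=\frac12\nabla^2c(\bar x)[\bar v,\bar v]$ is nonzero, and $c(\bar x)$ is a nonnegative multiple of $q$. With $b:=\frac47\|q\|$,*

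$$\theta(\bar x)<\min\Big\{\theta_{\rm sml},\ \frac{\tau_1^2b}{24\kappa}\Big\}.$$

**(T4)** *For every $\rho>0$ there is $\epsilon>0$ such that $\theta(x+\xi v)\ge\theta(\bar x)+\epsilon$ for all $\xi\ge\rho$ and all $(x,v)$ within distance $\epsilon$ of $(\bar x,\bar v)$.*

By (T1), the inertia near $\bar z$ is correct exactly where $D>0$. Assumption (T2) says that the Newton direction there decreases both $D$ and $\varphi$. We call a point satisfying (T1) and (T2) a *fold*. At a feasible point, (T3) only asks for $q\ne0$.

Assumption (T4) excludes long steps. It follows from (T1) and (T3) if $c$ is quadratic. Indeed, let $\pi$ be a linear functional of norm one with $\pi(q)=\|q\|$. Since $A(\bar x)^T\bar v=0$, we have, as $(x,v)\to(\bar x,\bar v)$,

$$\theta(x+\xi v)\ge\pi(c(x+\xi v))\ge\theta(\bar x)+\|q\|\xi^2-o(1)(1+\xi+\xi^2).$$

Fix a level $\underline\varphi$ that is either $-\infty$, or smaller than the infimum of $\varphi(x+\xi v)$ over $\xi\ge0$ and $(x,v)$ in some neighborhood of $(\bar x,\bar v)$. We call a filter $\mathcal F$ a *wall of height* $\theta_w$ if

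$$\{(\theta,\varphi):\theta\ge\theta_w,\ \varphi\ge\underline\varphi\}\subseteq\mathcal F\subseteq\{(\theta,\varphi):\theta\ge\theta_w\}.$$

For example, $\mathcal F_0$ is a wall if $\theta_{\max}$ is finite. We also need the convex cone and the constant

$$\mathcal C:=\{t(q+e):t\ge0,\ \|e\|\le\|q\|/7\},\qquad\bar w:=\tau_1^2/72.$$

The first two lemmas are elementary.

**Lemma 1.** *Let $0<\hat\alpha\le\alpha_k^{\max}$. Suppose that every $\alpha\in(0,\hat\alpha)$ gives an acceptable point and satisfies (4), and that every $\alpha\ge\tau_1\hat\alpha$ satisfies the switching condition. Then Step 4 accepts a step size $\alpha_k\ge\tau_1\hat\alpha$, and $k\notin\mathcal A$.*

*Proof.* The first trial step size below $\hat\alpha$, if it is reached, is at least $\tau_1\hat\alpha$. It and all earlier ones satisfy the switching condition, so none is below $\alpha_k^{\min}$. It is therefore accepted, unless an earlier one is. □

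**Lemma 2.** *Let $L,r\ge1$ and $w_*:=1/(4Lr^2)$. If $t>0$, $w<w_*$, $w\le Lt^2$, and $0\le\omega\le rw_*$, then*

$$w+\omega t-t^2<w_*(1-rt).$$

*Proof.* With $a:=2rw_*$ it suffices to show $w+at-t^2<w_*$. For $t\ge a$ the left side is at most $w$. For $t<a$ it is at most $(L-1)t^2+at<La^2=w_*$. □

From now on, $D,N,v,\varphi,\theta$ refer to the perturbed problem under discussion. The quantities $\kappa,g,q,b,\mathcal C,\underline\varphi$ remain those of the unperturbed problem. We write step sizes as $\alpha=\xi D$, so that the trial point is $z+\xi N$.

**Lemma 3.** *Suppose Assumptions T hold, and that either $s_\varphi>2$, or $s_\varphi=2$ and $\theta(\bar x)=0$. Then there are $\rho,\varepsilon>0$ and a closed ball $U$ around $\bar z$ such that, for every $\varepsilon$-perturbation, $\varphi$ is finite and $A$ has full rank on $U$. Moreover, the following hold at every $z\in U$ with $D=D(z)>0$.*

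*(a) The inertia is correct, $\theta(x)<\theta_{\rm sml}$, $\kappa\theta(x)/b\le3\bar w$, $D\le\kappa\rho$, and $\alpha^{\max}\ge\rho D$.*

*(b) If $0<\xi\le\rho$, then (4) holds and*

$$D-\tfrac32\kappa\xi\le D(z+\xi N)\le D-\tfrac12\kappa\xi.\tag{7}$$

*If in addition $c(x)\in\mathcal C$, then $c(x+\xi v)\in\mathcal C$ and*

$$b\xi^2\le\theta(x+\xi v)-(1-\alpha)\theta(x)\le2b\xi^2.\tag{8}$$

*(c) We have $\varphi(x+\xi v)\ge\underline\varphi$ for $\xi\ge0$, and $\theta(x+\xi v)\ge\theta(x)+\bar wbD^2/\kappa^2$ for $\xi\ge\rho$.*

*(d) Every positive $\alpha\ge\tau_1\theta(x)D^2/(2b)$ satisfies (3).*

*Proof.* We choose $\rho$ small first, and then $U$ and $\varepsilon$. As $U$ and $\varepsilon$ shrink, $D\to0$, $N\to N(\bar z)$, and $\theta(x)\to\theta(\bar x)$ uniformly. This gives (a) and, with (T4) and the choice of $\underline\varphi$, also (c). Condition (4) and inequality (7) follow from (T2) and the mean value theorem.

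For $\xi\le\rho$ we have $\alpha\le1$ by (a). Taylor's formula and $A^Tv=-Dc$ give

$$c(x+\xi v)=(1-\alpha)c(x)+\xi^2(q+e'),\qquad\|e'\|\le\|q\|/7.$$

This proves the invariance of $\mathcal C$ and the upper bound in (8). For the lower bound, write $c(x)=t(q+e)$ and take a functional $\pi$ of norm one with $\pi(q+e)=\|q+e\|$. Then $\pi(c(x))=\theta(x)$ and $\pi(q+e')\ge\frac67\|q\|-\frac27\|q\|=b$.

Finally, $p=-\nabla\varphi^Tv/D\ge g/(2D)$, which proves (d) if $\theta(x)=0$. Otherwise the step sizes in (d) satisfy

$$\frac{\alpha p^{s_\varphi}}{\theta(x)^{s_\theta}}\ge\frac{\tau_1}{2b}\Big(\frac g2\Big)^{s_\varphi}D^{2-s_\varphi}\,\theta(x)^{1-s_\theta}.$$

In both cases allowed for $s_\varphi$, the right side tends to infinity as $U$ and $\varepsilon$ shrink. □

### 3.2 The Trapping Theorem

**Theorem 1.** *Suppose Assumptions T hold, and that either $s_\varphi>2$, or $s_\varphi=2$ and $\theta(\bar x)=0$. Then there are $\varepsilon>0$ and an open neighborhood $U_0$ of $\bar z$ with the following property for every $\varepsilon$-perturbation. If, in some iteration $j$ of Algorithm I, the filter is a wall of height $\theta_w$ and*

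$$z_j\in U_0,\quad D(z_j)>0,\quad c(x_j)\in\mathcal C,\quad0<\theta_w-\theta_j<\frac{\bar wb}{\kappa^2}D(z_j)^2,\tag{9}$$

*then, for every choice of the backtracking factors:*

*(i) for all $k\ge j$ the inertia is correct, the filter is unchanged, and the restoration phase is not called;*

*(ii) $z_k$ converges R-linearly to a point $(x_\infty,\lambda_\infty)$ with $\theta(x_\infty)=\theta_w>0$;*

*(iii) $A(x_\infty)$ has full rank and no bound is active at $x_\infty$, so that $x_\infty$ is not stationary for $\theta$.*

*Proof.* Take $\rho$ and $U$ from Lemma 3. Consider one iteration from a point $z\in U$ that satisfies the last three conditions in (9). Introduce the scaled quantities

$$w:=\frac{\kappa^2(\theta_w-\theta(x))}{bD^2}\in(0,\bar w),\qquad\omega:=\frac{\kappa\theta(x)}b\in[0,3\bar w],\qquad t:=\frac{\kappa\xi}D=\frac{\kappa\alpha}{D^2}.$$

For $\xi\le\rho$, and in particular for $t\le1$, inequality (8) becomes

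$$w+\omega t-2t^2\le\frac{\kappa^2\big(\theta_w-\theta(x+\xi v)\big)}{bD^2}\le w+\omega t-t^2.\tag{10}$$

Let $t_0$ be the positive root of the left side. Then $\max\{\sqrt{w/2},\omega/2\}\le t_0<1$.

Every $t<t_0$ gives an acceptable point by (10), and satisfies (4). Every $t\ge\tau_1t_0$ satisfies (3) by Lemma 3(d). By Lemma 1, a step is accepted without augmenting the filter, and

$$t\ge\tau_1\max\{\sqrt{w/2},\ \omega/2\}.\tag{11}$$

Denote the new iterate by $z^+$. It is acceptable and $\varphi(x^+)\ge\underline\varphi$, so $\theta(x^+)<\theta_w$. Lemma 3(c) now gives $\xi<\rho$. Hence (7) and (10) apply, and $c(x^+)\in\mathcal C$. By (11) we may use Lemma 2 with $L=2/\tau_1^2$ and $r=3$, for which $w_*=\bar w$. We obtain

$$0<\frac{\kappa^2(\theta_w-\theta(x^+))}{bD^2}<\bar w(1-3t).$$

Thus $t<\frac13$. By (7), $D^+:=D(z^+)$ is positive and

$$(D^+)^2\ge(1-\tfrac32t)^2D^2\ge(1-3t)D^2.$$

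Consequently $z^+$ again satisfies the last three conditions in (9).

Inequality (7) also gives

$$D^+\le(1-t/2)D,\qquad\|z^+-z\|=\xi\|N\|\le C(D-D^+),\tag{12}$$

with $C$ independent of $z$ and of the perturbation. Choose $U_0$ and reduce $\varepsilon$ so that $U$ contains the ball of radius $C|D(z)|$ around each $z\in U_0$. Summing (12) shows by induction that the iterates stay in $U$. This proves (i), and $z_k$ converges.

In each iteration, either $\theta_k\ge\theta_w/2$, which bounds $\omega$ away from zero, or $w\ge\kappa^2\theta_w/(2bD(z_j)^2)$. By (11), the values of $t$ have a positive lower bound. Hence $D(z_k)\to0$ linearly, and (ii) follows from (9) and (12). The limit lies in $U$. There is therefore a direction $d$ with $A(x_\infty)^Td=-c(x_\infty)$, and along it $\theta$ has derivative $-\theta_w$. This proves (iii). □

**Remark 3.** Second order corrections do not help. Since $\alpha=1$ satisfies (3), the procedure in [13, Section 4.1] accepts a corrected point $\hat x$ only if

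$$\varphi(\hat x)\le\varphi_k-\eta p_k\le\varphi_k-\eta g/(2D).$$

For small $U$ and $\varepsilon$ this is impossible if $\varphi$ is bounded below. It is also impossible if $f$ is bounded below, $c$ is quadratic up to the perturbation, and the correction uses $A(x_k)$ with $I$ or $H(z_k)$ as Hessian. In that case $\|\hat x\|=O(D^{-3})$, so that $\varphi(\hat x)\ge-O(\ln(1/D))$.

Assumptions T do not call for unusual problem data. They can hold arbitrarily close, in $x$, to a regular minimizer.

**Corollary 1.** *Let $c$ be quadratic and $s_\varphi\ge2$. Let $(x_*,\lambda_*)$ be a KKT pair of (1) with correct inertia. Suppose that $\hat z=(x_*,\hat\lambda)$ satisfies (T1) for some $\hat\lambda$, and that $\nabla D(\hat z)$ is not orthogonal to $\ker K(\hat z)$. Then every neighborhood of $\hat z$ contains, for all sufficiently small $\theta_{\max}$, a nonempty open set of starting points for which (i)–(iii) hold with $j=0$. It also contains feasible starting points with this property.*

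*Proof.* Where (T1) holds, $K$ has inertia $(n-1,m,1)$. Hence $(-1)^m\operatorname{adj}K=\vartheta\zeta\zeta^T$, with $\vartheta>0$ and a unit null vector $\zeta=(\zeta_x,\zeta_\lambda)$ of $K$. At such a point with $c=0$, this and Jacobi's formula give

$$N=-\vartheta(\nabla\varphi^T\zeta_x)\zeta,\qquad\nabla_\lambda D=\vartheta\,\nabla^2c[\zeta_x,\zeta_x].\tag{13}$$

At $\hat z$, orient $\zeta$ so that $\nabla D^T\zeta<0$. We have

$$h:=\zeta_x^TH(x_*,\lambda_*)\zeta_x=(\lambda_*-\hat\lambda)^T\nabla^2c[\zeta_x,\zeta_x]>0,$$

so $\nabla_\lambda D\ne0$. Take a feasible curve $x(t)=x_*-t\zeta_x+O(t^2)$. The implicit function theorem gives $\lambda(t)\to\hat\lambda$ with $D(x(t),\lambda(t))=0$. For small $t$ these points satisfy (T1), with null vectors $\zeta(t)\to\zeta$, and

$$\nabla\varphi(x(t))^T\zeta_x(t)=\big(\nabla\varphi(x(t))+A(x(t))\lambda_*\big)^T\zeta_x(t)=-ht+o(t).$$

For small $t>0$, (13) shows that $N$ is a positive multiple of $\zeta(t)$. Thus $\bar z:=(x(t),\lambda(t))$ satisfies Assumptions T with $\theta(\bar x)=0$.

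Change $\lambda(t)$ slightly to make $D$ positive. The resulting feasible point satisfies (9) for all small $\theta_w=\theta_{\max}$. So do the nearby points with $c(x)\in\operatorname{int}\mathcal C$. These form a nonempty open set because $A$ has full rank. □

### 3.3 A Convex Example

A small $\theta_{\max}$ is not needed, since the algorithm can build the wall itself. Define

$$h:=\frac{\tau_1}2,\quad\Lambda:=\frac{\mu(4-h)}{h^2},\quad\Sigma:=\frac\mu{(4+h)^2},\quad a:=\Lambda-2\Sigma,\quad\ell:=\frac1{1-\gamma_\theta}.$$

Note that $\Sigma<\mu/16$ and $a>13\mu$. For $\Gamma>0$ consider

$$\min_{y,u}\ a(y-1)^2+4\Lambda(y-1)+\Gamma(u+2\ell)^2\quad\text{s.t.}\quad y^2\le4+h,\quad u=0.\tag{14}$$

With a slack variable $s\ge0$ and a scaling factor $\nu>0$, we have $x=(y,s,u)$ and

$$c(x)=\nu\,(y^2+s-4-h,\ u).$$

Problem (14) is strictly convex and has a compact feasible set and a Slater point. The Jacobian of $c$ has full rank everywhere, and the active constraint gradients are linearly independent at all feasible points. The barrier problem has exactly one KKT point.

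**Theorem 2.** *Let $\mu>0$ and the constants of Algorithm I be arbitrary with $s_\varphi>2$; the value $\theta_{\max}=\infty$ is allowed. Let $\nu\ell<\min\{\theta_{\max},\theta_{\rm sml}\}$, and let $\Gamma$ be sufficiently large. Then there is $\varepsilon>0$ such that every $\varepsilon$-perturbation of the slack form of (14) has a nonempty open set of starting points $z_0$, including points with $\lambda_0=0$, for which the following holds. The inertia is always correct, the restoration phase is never called, and $x_k$ converges to an infeasible point that is not stationary for $\theta$.*

*Proof.* Apart from the values of $\theta$, we display the formulas for $\nu=1$. In general, the multipliers are divided by $\nu$, the primal Newton steps are unchanged, and $D,\kappa,q,\theta$ are multiplied by $\nu^4,\nu^8,\nu^9,\nu$, respectively. The ratio $\kappa\theta/b$ is thus independent of $\nu$. The second multiplier does not enter $K$, and

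$$D=2a+2\lambda^{(1)}+4\mu y^2/s^2.$$

This is also the value of the Hessian form on the vector $(1,-2y,0)$, which spans $\ker A^T$.

*The first step.* Take the reference point $x_0=(2,h,-\ell)$ with $\lambda_0=0$. Here $D>0$ and $\theta_0=\nu\ell$. Substitution into (2) shows that $d_0=(-1,4,\ell)$. Thus $\alpha_0^{\max}=1$, and the full step leads to a point $\bar z$ with

$$\bar x=(1,\bar s,0),\quad\bar s=4+h,\quad\bar\lambda^{(1)}=-\Lambda,\quad D(\bar z)=0,\quad\theta(\bar x)=\nu=(1-\gamma_\theta)\theta_0.$$

*Assumptions T.* Clearly (T1) holds at $\bar z$. Eliminating $d_s$ and $d^\lambda$ from (2) gives

$$D\,d_y=-\big(\partial_yf+2\mu y/s+2\mu y\,c^{(1)}/s^2\big).$$

Since $N(\bar z)\in\ker K(\bar z)$, we obtain

$$N(\bar z)=G\,(-1,2,0,-2\Sigma,0),\qquad G:=4\Lambda+2\mu/\bar s+2\Sigma.$$

With $\nabla D(\bar z)=(8\Sigma,-8\Sigma/\bar s,0,2,0)$, it follows that

$$\kappa=G\Sigma(12+16/\bar s)\in(0,G\mu),\qquad g=G(4\Lambda+2\mu/\bar s)>0,\qquad q=(G^2,0).$$

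Furthermore $c(\bar x)=(1,0)$, and

$$\frac{\kappa\theta(\bar x)}b<\frac{7\mu}{4G}<\frac{7h^2}{16(4-h)}<\frac{h^2}8=\frac{\tau_1^2}{32}.$$

Hence (T2) and (T3) hold, and (T4) holds because $c$ is quadratic.

*The wall.* On the ray $\bar x+\xi\bar v$, $\xi\ge0$, we have $\varphi\ge4\Gamma\ell^2-C_1$, while $\varphi(x_0)=\Gamma\ell^2+C_2$. Here $C_1$ and $C_2$ do not depend on $\Gamma$. On nearby rays, $\varphi\to\infty$ uniformly as $\xi\to\infty$. For large $\Gamma$ we may therefore take $\underline\varphi:=\varphi(x_0)+1$. Also,

$$p_0=2a+4\Lambda+4\mu/h-2\Gamma\ell^2<0.$$

Now consider nearby starting points and problems, and let $z_1$ be the result of the full Newton step. If $\theta(x_1)<(1-\gamma_\theta)\theta_0$, this step is accepted by (5), and $\mathcal F_1$ is a wall of height $(1-\gamma_\theta)\theta_0$.

*Entering the trap.* Keep $y_0=2$ and $\lambda_0=0$, and define

$$\Psi(s_0,u_0):=\big(D(z_1),\ (1-\gamma_\theta)\theta_0-\theta(x_1)\big).$$

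For the unperturbed problem, $\Psi(h,-\ell)=0$, and $\Psi^{(1)}$ does not depend on $u_0$. The Newton equations read

$$2a(y_1-2)+4\lambda_1^{(1)}=-2a-4\Lambda,\qquad s_1=h-4(y_1-2),\qquad\lambda_1^{(1)}=\frac{\mu(2s_0-s_1)}{s_0^2}.$$

Differentiate with respect to $s_0$ at $h$, and write $\lambda'$ for the derivative of $\lambda_1^{(1)}$. This gives

$$y_1'=-\frac{2\lambda'}a,\qquad s_1'=\frac{8\lambda'}a,\qquad\Big(1+\frac{8\mu}{ah^2}\Big)\lambda'=\frac{8\mu}{h^3}.$$

Therefore

$$\frac{\partial\Psi^{(1)}}{\partial s_0}=\lambda'\Big(2-\frac{16\Sigma}a-\frac{64\Sigma}{a\bar s}\Big)>0.$$

Moreover, $\Psi^{(2)}(h,u_0)=\nu(|u_0|/\ell-1)$ changes sign at $u_0=-\ell$.

Choose a short interval around $-\ell$, and then a sufficiently short interval around $h$. On the resulting rectangle, $\Psi^{(1)}$ has strictly opposite signs on one pair of opposite edges, and $\Psi^{(2)}$ on the other pair. Throughout the rectangle, $z_1\in U_0$ and $c(x_1)\in\operatorname{int}\mathcal C$. These properties persist for all $\varepsilon$-perturbations with $\varepsilon$ small.

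By the Poincaré–Miranda theorem, the image of the rectangle under the perturbed $\Psi$ contains a neighborhood of zero. It thus contains a point with $\Psi^{(1)}>0$ and $0<\Psi^{(2)}<\bar wb(\Psi^{(1)})^2/\kappa^2$. For the corresponding starting point, (9) holds with $j=1$. By continuity it holds for all nearby $z_0$, and Theorem 1 completes the proof. □

**Remark 4.** The barrier term and the choice $\lambda_0=0$ are not essential. We may drop the bound on $s$ and add to $f$ a smooth, convex, nonincreasing function of $s$ that is bounded below and equals $-\mu\ln s$ on $[h/2,5]$. The proof is unchanged, and there is then no difference between primal and primal-dual Hessians.

Also, in the unperturbed problem the primal iterates do not depend on $\lambda_0^{(2)}$ and are invariant under rescaling of $y$. Given one of the above starting points with $\lambda_0=0$, substitute $y=\varrho\tilde y$, where $\varrho^2=\mu/(2y_0s_0\,\partial_yf(x_0))$. The first least-squares multiplier then vanishes at $x_0$. Hence the rescaled problem fails for an open set of $x_0$ with the least-squares initialization of [14].

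### 3.4 Resetting the Filter

A heuristic in [14] clears the filter after repeated rejections of trial points. This removes the wall in Theorem 2. A bounded number of resets, however, gives no guarantee.

**Theorem 3.** *Let $s_\varphi>2$. Supplement Algorithm I by a rule that may reset the filter to $\mathcal F_0$ at the end of an iteration, at most a prescribed number of times. Suppose that this rule and the backtracking factors are deterministic functions of the data evaluated so far. Then there are a starting point and a $C^\infty$ function $f$ on $\mathbb R^2$, equal to $\|x\|_2^2$ outside a compact set, such that for*

$$\min f(y,u)\quad\text{s.t.}\quad c(y,u):=u+y^2=0$$

*the iterates converge to an infeasible point, with correct inertia throughout and without a call of the restoration phase.*

*Proof.* Let $\hat\theta:=\min\{\theta_{\max},\theta_{\rm sml}\}$, and fix $z_0$ with $0<c(x_0)<\hat\theta$. Call an initial segment $x_0,\dots,x_k$ of a run *regular* if it uses neither a shift nor the restoration phase, and its iterates are distinct and satisfy $0<c<\hat\theta$. Among all objectives of the stated kind and all regular segments, choose one with the largest number of resets. Let it end with its last reset, or at $k=0$ if there is none. Then $\mathcal F_k=\mathcal F_0$.

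So far $f$ has been evaluated at finitely many points, and its derivatives only at $x_0,\dots,x_{k-1}$. We change $f$, preserving these data, so that the run continued without resets stays regular and converges to an infeasible point. By maximality, the rule then makes no further reset.

At a point where the derivatives of $f$ are free, take any $\lambda^+$ and any $d$ with $A^Td=-c$. The component $d_y$ is arbitrary. If we arrange $H=I$ and $\nabla f=-d-A\lambda^+$, the full step leads to $(x+d,\lambda^+)$, and

$$c(x+d)=d_y^2,\qquad p=\|d\|_2^2-\lambda^+c(x).$$

In iteration $k$ take $d_y=-h$, with $h>0$ and $h^2<(1-\gamma_\theta)\theta_k$. In iteration $k+1$ provisionally take $d_y=-h\sqrt{1-\gamma_\theta}$, and $\lambda^+=\bar\lambda$ so large that $p_{k+1}<0$. Call the result $\bar z$. We choose $h$ so that $f$ has not yet been evaluated at $x_{k+1}$ or $\bar x$. Near $\bar x$, set

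$$f(x):=G(y-\bar y)+\tfrac16(y-\bar y)^3-\bar\lambda c(x).$$

Then $D=y-\bar y+2(\lambda-\bar\lambda)$ and $N(\bar z)=G(-1,2\bar y,0)$, so that $\kappa=G$ and $g=q=G^2$. Assumptions T hold for large $G$.

Next, lower $f$ in a small ball around $x_{k+1}$, keeping its derivatives at the center. We make $f(x_{k+1})$ so low that (4) holds for the full step in iteration $k$, and that $\underline\varphi:=f(x_{k+1})+1$ is below the infimum of $f$ outside the ball. The rays in the definition of $\underline\varphi$ run toward smaller $y$ and miss the ball, so this level is valid.

Finally, an arbitrarily small change of $\nabla f(x_{k+1})$ adjusts $d_y$ and $\lambda^+$, and hence $\theta_{k+2}$ and $D(z_{k+2})$, independently. By an $\varepsilon$-perturbation we can therefore achieve (9) with $j=k+2$ and $\theta_w=(1-\gamma_\theta)h^2$. Both full steps are accepted, and $\mathcal F_{k+2}$ is a wall of this height.

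Theorem 1 now applies. By (12) the remaining iterates can be kept arbitrarily close to $\bar x$. Along them $c$ lies in $(0,\theta_w)$ and $f$ decreases strictly, so the run stays regular. □

## 4 The Role of the Switching Exponent

We first recall a basic property of filters; see [4, Lemma 3.3].

**Lemma 4.** *If $\{\varphi_k\}$ is bounded below, then for each $\epsilon>0$ only finitely many $k\in\mathcal A$ have $\theta_k\ge\epsilon$.*

*Proof.* Otherwise there is an infinite sequence of such indices along which $\theta_k$ and $\varphi_k$ are both monotone. Each of the two is nondecreasing or convergent. For late members $k<l$ of the sequence we thus have $\theta_l\ge(1-\gamma_\theta)\theta_k$ and $\varphi_l\ge\varphi_k-\gamma_\varphi\theta_k$. By (6), $x_l$ is not acceptable, a contradiction. □

The bound $s_\varphi\ge2$ in Theorem 1 cannot be lowered.

**Theorem 4.** *If $1\le s_\varphi<2$, no infinite run $\{z_k\}$ of Algorithm I converges to an infeasible fold.*

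*Proof.* Suppose that $z_k$ converges to an infeasible fold $\bar z$. By Lemma 4, $\alpha_k$ satisfies (3) for all large $k$.

Along iterations with $\beta_k\ge\beta_{\min}$, the directions $d_k$ are bounded. Indeed, their components in the range of $A$ are determined by $A^Td_k=-c$, and by (T1) the shifted reduced Hessians eventually have eigenvalues at least $\beta_{\min}/2$. Then (3) bounds $\alpha_k$ away from zero, and $A^Td_k=-c$ does the same for $\|d_k\|$. Since $\alpha_kd_k\to0$, there are only finitely many such iterations.

Hence $D_k:=D(z_k)>0$ and $z_{k+1}=z_k+\xi_kN(z_k)$ for large $k$, where $\xi_k=\alpha_k/D_k\to0$. From (3) and $p_k\le2g/D_k$ we obtain $\xi_k/D_k\ge CD_k^{s_\varphi-2}\to\infty$ for some $C>0$. But then $D_{k+1}=D_k-(\kappa+o(1))\xi_k<0$, a contradiction. □

At degenerate singular points, failure is possible for every exponent above one.

**Theorem 5.** *Let $s_\varphi>1$, and let $\theta_{\max}$ be finite and at most $\theta_{\rm sml}$. There is a polynomial problem in two variables, with a global minimizer and a nowhere vanishing constraint gradient, on which Algorithm I with $\lambda_0=0$ converges to an infeasible point for an open set of $x_0$. The inertia is always correct and the restoration phase is never called.*

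*Proof.* Choose an even $r\ge2$ with $(r-1)s_\varphi>r$. Let $L:=r^2/(2\tau_1^2)$, $w_*:=1/(4Lr^2)$, and $\Gamma\ge2\theta_{\max}/(rw_*)$. Consider

$$\min\ f(y):=y+\frac{y^{r+1}}{r(r+1)}+\frac{y^{r+2}}{(r+1)(r+2)}\quad\text{s.t.}\quad c:=u+\Gamma y^r=0.\tag{15}$$

Suppose that $\lambda=0$, that $y>0$ is small, and that

$$w:=\frac{\theta_{\max}-c}{\Gamma y^r}\in(0,w_*).$$

Then $c\ge\theta_{\max}/2$, and the inertia is correct because $f''(y)=y^{r-1}(1+y)>0$. System (2) gives $d^\lambda=0$ and $d_y=-f'/f''$. Note that $1\le f'(y)\le1+y$ on $[0,1]$.

Write the trial value of $y$ as $(1-t)y$, so that $\alpha=ty^r(1+y)/f'(y)$. The trial value of $c$ is

$$(1-\alpha)c+\Gamma y^rB(t)>0,\qquad B(t):=(1-t)^r-1+rt.$$

The trial point is therefore acceptable exactly when

$$w+\omega t-B(t)>0,\qquad\omega:=\frac{c(1+y)}{\Gamma f'(y)}\in\Big[\frac{\theta_{\max}}{2\Gamma},\ rw_*\Big].$$

For $t\ge1$ this fails, since $B(t)\ge t$. For $t\le1$ we have $t^2\le B(t)\le r^2t^2/2$, and (4) holds because $1\le f'\le2$ on $[0,y]$.

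The positive root $t_0<1$ of $w+\omega t-r^2t^2/2$ is at least $\max\{\sqrt{2w}/r,\ 2\omega/r^2\}$. It is thus bounded away from zero. For $t\ge\tau_1t_0$, the product $\alpha p^{s_\varphi}$ is at least a constant times $y^{r-(r-1)s_\varphi}$, so (3) holds if $y$ is small. By Lemma 1, the accepted $t$ lies in $[\tau_1t_0,1)$ and the filter is unchanged. Since $w\le Lt^2$, Lemma 2 shows that the new value $w^+$ satisfies

$$0<(1-t)^rw^+=w+\omega t-B(t)<w_*(1-rt)\le w_*(1-t)^r.$$

The open conditions imposed on $(y,u)$ are therefore preserved, and $x_k\to(0,\theta_{\max})$. □

For $r=2$, the point $\bar z=0$ in (15) is feasible and satisfies Assumptions T. The limits in Theorem 1 are themselves folds if $U$ and $\varepsilon$ are small. Together with Theorem 4, this shows that an infeasible fold can be the limit of a run, for some problem and some $\theta_{\max}$, if and only if $s_\varphi\ge2$.

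## 5 An Alternative Algorithm

### 5.1 Feasibility

Fast local convergence needs the power $p_k^{s_\varphi}$ only for small $p_k$, whereas the failures above occur for large $p_k$. We therefore replace (3) by

$$\theta_k\le\theta_{\rm sml},\qquad p_k>0,\qquad\alpha\min\{p_k,\ p_k^{s_\varphi}\}>\delta\,\theta_k^{s_\theta},\tag{16}$$

both in the algorithm and in the definition of $\alpha_k^{\min}$. Lemmas 1 and 4 remain valid. The next proof adapts that of [13, Theorem 1]. With (16), it needs no bound on the directions.

**Theorem 6.** *Let Algorithm I use (16), with arbitrary search directions. In every infinite run for which $\{\varphi_k\}$ is bounded below, $\theta_k\to0$.*

*Proof.* For $k\notin\mathcal A$, conditions (4) and (16) give $\varphi_{k+1}\le\varphi_k-\eta\delta\theta_k^{s_\theta}$. Suppose that $S:=\{k:\theta_k\ge\epsilon\}$ is infinite for some $\epsilon>0$. By Lemma 4, the late members of $S$ are not in $\mathcal A$.

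Let $k<k'$ be consecutive late members of $S$. If no index between them is in $\mathcal A$, then $\varphi_{k'}\le\varphi_{k+1}$. Otherwise let $l$ be the first such index. Since $\theta_{k'}\ge\epsilon>\theta_l$ and $x_{k'}$ is acceptable, we have $\varphi_{k'}<\varphi_l\le\varphi_{k+1}$. In both cases $\varphi_{k'}\le\varphi_k-\eta\delta\epsilon^{s_\theta}$. Hence $\varphi_k\to-\infty$ along $S$, a contradiction. □

For $s_\varphi=1$, conditions (3) and (16) coincide. By Theorems 5 and 6, the original condition (3) thus gives the conclusion of Theorem 6, for all problems and all values of the other constants, if and only if $s_\varphi=1$.

### 5.2 Optimality

In view of the unconstrained examples in [7, 9], one should not expect a switching condition alone to guarantee stationarity. We add a test on the computed direction, in the spirit of [3], but one that involves only its length.

**Algorithm II.** Fix $M_d>0$ and apply Algorithm I with the switching condition (16). In Step 3, let $\beta_k$ be the first of $0,\beta_{\min},2\beta_{\min},4\beta_{\min},\dots$ for which the matrix in (2) has correct inertia and $\|d_k\|\le M_d+\beta_k$.

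**Theorem 7.** *Suppose that the gradients of the equality constraints and active bounds are linearly independent at all feasible points. In every infinite run of Algorithm II with bounded $\{z_k\}$, all limit points of $\{x_k\}$ are feasible, and at least one is a KKT point of (1).*

*Proof.* The values $\varphi_k$ are bounded below, so $\theta_k\to0$ by Theorem 6. At a feasible iterate, $A$ has full rank and $p_k>0$. Every $\alpha>0$ then satisfies (16), and the filter is not augmented. Hence each $\mathcal F_k$ stays a positive distance from the line $\theta=0$.

Let $X$ be diagonal with entries $x^{(i)}$ for $i\in\mathcal B$ and $1$ otherwise. Let $E$ be diagonal with entries $1$ for $i\in\mathcal B$ and $0$ otherwise. Let $W$ be the Hessian of $f+\lambda^Tc$. Omitting the index $k$, put

$$\tilde d:=X^{-1}d,\quad\tilde g:=X\nabla\varphi,\quad\tilde A:=XA,\quad\tilde H:=X(W+\beta I)X+\mu E.$$

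The quantities $X,W,\tilde g,\tilde A$ are bounded. For large $k$, the regularity hypothesis bounds the smallest singular value of $\tilde A$ away from zero, and Step 3 does not call the restoration phase. The Euclidean least-norm solution $d^0$ of $\tilde A^Td^0=-c$ is then $O(\theta)$.

*Boundedness of the directions.* For $\beta\ge1+\sup_k\|W_k\|_2$ we have $\tilde H\succeq\min\{1,\mu\}I$. The vector $\tilde d$ then minimizes $\tilde g^T\tilde d+\frac12\tilde d^T\tilde H\tilde d$ subject to $\tilde A^T\tilde d=-c$. Comparison with $d^0$ gives $\|\tilde d\|=O(\sqrt\beta)$, so the length test holds for all large $\beta$, uniformly in $k$. It follows that $\beta_k$, $d_k$, and $\tilde H_k$ are bounded. (At a single iterate with full-rank Jacobian, the same argument shows that Step 3 terminates.)

The vector $\hat d:=\tilde d-d^0$ lies in $\ker\tilde A^T$. By (2),

$$\mu\,\hat d^TE\tilde d=-\hat d^T\big(\tilde g+X(W+\beta I)d\big).$$

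Thus $\|E\tilde d\|_2^2=O(1+\|\tilde d\|)$. The components of $\tilde d$ outside $\mathcal B$ equal those of $d$, so $\tilde d_k$ is bounded.

*Descent.* Let $P$ be the orthogonal projector onto $\ker\tilde A^T$, and let $\chi:=\|P\tilde g\|_2$. The matrix $R:=P\tilde HP$ is bounded and positive semidefinite. System (2) gives $P\tilde g=-R\hat d+O(\theta)$, and hence

$$p=\hat d^TR\hat d+O(\theta),\qquad\chi^2\le\|R\|_2\,\hat d^TR\hat d+O(\theta).$$

Suppose that $\liminf\chi_k>0$. Then $p_k$ is bounded away from zero for large $k$. Since $\tilde d_k$ is bounded, Taylor's formula yields $\bar\alpha,C>0$ such that, for large $k$, we have $\bar\alpha\le\alpha_k^{\max}$ and every $\alpha\le\bar\alpha$ satisfies (4) and

$$\theta(x_k+\alpha d_k)\le(1-\alpha)\theta_k+C\alpha^2.\tag{17}$$

*The contradiction.* We now argue as in [13, Section 3.3]. Let $k$ be large with $\theta_k>0$. Step sizes $\alpha\le\theta_k/C$ increase neither $\theta$ nor $\varphi$, so they give acceptable points. Since $s_\theta>1$, all $\alpha\ge\tau_1\theta_k/C$ satisfy (16). Lemma 1 gives $k\notin\mathcal A$.

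The filter is therefore eventually constant, and it lies in $\{\theta\ge\Theta\}$ for some $\Theta>0$. By (17), Lemma 1 applies for large $k$ with $\hat\alpha=\min\{\bar\alpha,\sqrt{\Theta/(2C)}\}$. Thus $\alpha_k\ge\tau_1\hat\alpha$, and (4) gives $\varphi_k\to-\infty$, which is impossible.

Consequently $\chi_k\to0$ along a subsequence on which $x_k$ converges to a feasible point $x_*$. Passing to the limit, we find $\lambda_*$ with

$$X_*\big(\nabla f(x_*)+A(x_*)\lambda_*\big)=\mu E\mathbf 1,$$

where $\mathbf 1$ is the vector of ones. This forces $x_*^{(i)}>0$ for $i\in\mathcal B$, and $x_*$ is a KKT point of (1). □

**Remark 5.** The proof uses the multiplier estimates only through their boundedness, which can be enforced by truncation. Near a KKT pair with correct inertia, the unshifted direction satisfies $\|d_k\|\le M_d$ and $p_k\le1$. Both modifications are then inactive, and $s_\varphi>2s_\theta$ can be kept for the local analysis of [13].

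## 6 Conclusions

Inertia control is not a valid substitute for uniform positive definiteness in the line search filter method. For all admissible constants, the method can converge to an infeasible point that is not stationary for the constraint violation, without calling the restoration phase. This happens on an open set of problems that contains a strictly convex one, and from an open set of starting points. The exponent $s_\varphi=2$ is the exact threshold for failure at folds, and $s_\varphi=1$ is the only value for which the original switching condition always enforces feasibility in the sense of Theorem 6. Capping the switching condition and testing the length of the direction recover global convergence under the hypotheses of Theorem 7.

These results concern the algorithms as stated, not a particular software release, and Theorem 3 provides only a single starting point. How often such traps occur in applications, and how much of the stalling seen in practice they explain, remains to be investigated.

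## References

[1] F. H. Branin. Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. *IBM Journal of Research and Development*, 16:504–522, 1972.

[2] R. H. Byrd, M. Marazzi, and J. Nocedal. On the convergence of Newton iterations to non-stationary points. *Mathematical Programming*, 99:127–148, 2004.

[3] N.-Y. Chiang and V. M. Zavala. An inertia-free filter line-search algorithm for large-scale nonlinear programming. *Computational Optimization and Applications*, 64:327–354, 2016.

[4] R. Fletcher, N. I. M. Gould, S. Leyffer, Ph. L. Toint, and A. Wächter. Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming. *SIAM Journal on Optimization*, 13:635–659, 2002.

[5] R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Mathematical Programming*, 91:239–269, 2002.

[6] N. I. M. Gould. On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem. *Mathematical Programming*, 32:90–99, 1985.

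[7] F. Jarre and Ph. L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Mathematical Programming*, 158:23–34, 2016.

[8] M. Kratzer. Stepsize control for Newton's method in the presence of singularities. arXiv:1307.8411, 2013.

[9] W. F. Mascarenhas. Newton's iterates can converge to non-stationary points. *Mathematical Programming*, 112:327–334, 2008.

[10] M. J. D. Powell. A hybrid method for nonlinear equations. In P. Rabinowitz, editor, *Numerical Methods for Nonlinear Algebraic Equations*, pages 87–114. Gordon and Breach, London, 1970.

[11] C. Vanaret and S. Leyffer. Implementing a unified solver for nonlinearly constrained optimization. arXiv:2406.13454, 2024.

[12] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, 88:565–574, 2000.

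[13] A. Wächter and L. T. Biegler. Global and local convergence of line search filter methods for nonlinear programming. CAPD Technical Report B-01-09, Carnegie Mellon University, 2001, revised 2002. Later version in two parts: *SIAM Journal on Optimization*, 16:1–31 and 32–48, 2005. Numbering refers to the report.

[14] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming*, 106:25–57, 2006.

[15] M. Xu and I. Shames. Global convergence of a line-search filter differential dynamic programming method. arXiv:2606.01487, 2026.
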